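# Exact rank thresholds for partially coupled tensor models of probability mass functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest rank at which a low-rank probability mass function can be recovered from a prescribed collection of 3D marginals, called a coupling. Flores, Usevich and Brie proved a sufficient identifiability condition for Cartesian couplings. They also observed that some couplings fall short of the global parameter count. We attach a parameter count to every set of variables and prove that the smallest one, $R^\star$, is exactly the maximal recoverable rank, with identifiability up to $R^\star-1$. The theorem requires large alphabets and a separation condition. It applies to every connected coupling for almost all choices of alphabet sizes. With equal, polynomially large alphabets, it covers full, regular and sufficiently dense random couplings. An explicit family shows that the separation condition cannot be removed.

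**Keywords:** coupled tensor models, hypergraphs, recoverability, identifiability, secant varieties.

## 1. Introduction

The canonical polyadic (CP) decomposition of a tensor can remain unique at ranks far larger than its side lengths. This makes it a natural model for the probability mass function (PMF) of $M$ discrete variables. The full PMF tensor is usually too large to estimate, so Kargas, Sidiropoulos and Fu [1] proposed to factorize all its 3D marginals jointly. The PCTF3D model, analysed by Flores, Usevich and Brie [2], keeps only some of these marginals. The rank that can be recovered then depends on the hypergraph of selected triplets.

The main theorem of [2] concerns Cartesian couplings, whose marginals can be stacked into one order-3 tensor. For other partial couplings, [2] gives necessary conditions and a numerical test. The aim of the present paper is an exact formula that does not rely on stacking.

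Section 2 recalls the model and the known bounds, and Section 3 describes the Jacobian. The main result, Theorem 4.3, is stated in Section 4. Section 5 applies it to the usual coupling strategies and examines defective cases. The proof occupies Section 6, with two technical lemmas proved in Appendix A.

### Notations

We write $[M]=\{1,\dots,M\}$. Variable $m$ takes $I_m\ge2$ values, and
$$q_m=I_m-1,\qquad q=\max_m q_m,\qquad q^F=\prod_{m\in F}q_m .$$
Vector spaces are complex. Subspaces are *independent* if their sum is direct. A *general* point is one outside a proper algebraic subset of an irreducible parameter space. We often use semicontinuity: the dimension of a span can only drop under specialization or passage to a limit.

## 2. Background: coupled CP models with simplex constraints

### 2.1. The model

The unknown PMF is
$$\mathcal H=\sum_{r=1}^R\lambda_r\,\mathbf a^{(1)}_r\otimes\cdots\otimes\mathbf a^{(M)}_r,$$
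where $\boldsymbol\lambda$ and all $\mathbf a_r^{(m)}\in\mathbb R^{I_m}$ are probability vectors. A *coupling* is a set $\mathcal T$ of $T$ triplets in $[M]$. The data are the marginals of $\mathcal H$ on these triplets.

A *face* is a subset, possibly empty, of a triplet of $\mathcal T$. The number of two-element faces is $P$. A nonempty set $S\subseteq[M]$ is *connected* if the two-element faces contained in $S$ form a connected graph on $S$. As in [2], we assume that $[M]$ is connected.

**Definition 2.1.** The model is *recoverable* if, for almost all parameters, only finitely many parameters give the same data. It is *identifiable* if, for almost all parameters, these differ only by permutations of the $R$ terms. The largest recoverable rank is denoted by $R_{\max}$.

### 2.2. Known uniqueness results

Suppose that $I_m=I$ for all $m$. The following bound improves on those of [1].

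**Theorem 2.2** ([2, Section 8]). *Let $M>3$. The Cartesian coupling of an even three-part partition of $[M]$, and hence the full coupling, is identifiable if*
$$R\le \tfrac13\lfloor M/3\rfloor^2q^2-\lfloor M/3\rfloor q. \tag{1}$$

**Proposition 2.3** ([2, Section 6]). *Every coupling satisfies*
$$R_{\max}\le\left\lfloor\frac{1+Mq+Pq^2+Tq^3}{1+Mq}\right\rfloor. \tag{2}$$

Equality in (2) is conjectured in [2] for full and balanced couplings. The same paper finds two patterns that limit the rank to $I^2$ and to $I(I+1)/2$.

The closest general method is that of Taveira Blomenhofer and Casarotti [3, 4]. For an $n$-dimensional invariant cone in an irreducible representation of dimension $N$, it gives independence of $R$ general tangent spaces when $R\le N/n-n$. Here the data space is reducible, and we need to remove the loss of $n$ entirely. For Segre–Veronese varieties with all degrees at least three, Abo, Brambilla, Galuppi and Oneto [5] removed that loss using the differential Horace method [6]. The coupled model has degree one in each variable, so their theorem does not apply.

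## 3. The coupled model as a polynomial mapping

### 3.1. Reparameterization and Jacobian

Put $U_m=\mathbb C^{q_m}$. For a face $F$ and a point $x=(x_1,\dots,x_M)\in\prod_mU_m$, let
$$W_F=\bigotimes_{m\in F}U_m,\qquad x_F=\bigotimes_{m\in F}x_m,\qquad \nu(x)=\sum_Fx_F\in W:=\bigoplus_FW_F,$$
with $W_\emptyset=\mathbb C$ and $x_\emptyset=1$.

Let $x^r_m$ be $\mathbf a_r^{(m)}$ without its last entry. An invertible linear map sends $\mathbf a_r^{(m)}$ to $(1,x^r_m)$. The data are therefore equivalent to
$$\mu(\boldsymbol\lambda,x^1,\dots,x^R)=\sum_r\lambda_r\nu(x^r).$$

Translations act linearly on $W$ by
$$\sigma_yv=\sum_{F'\supseteq F}v\otimes y_{F'\setminus F}\qquad(v\in W_F),$$
so that $\sigma_y\nu(x)=\nu(x+y)$. They fix $W_\tau$ pointwise for each triplet $\tau$. The derivative of $\nu$ at $x$ in the direction $u\in U_m$ is $\sigma_xu$.

For nonempty $S\subseteq[M]$, define
$$V^S(x)=\sigma_x\Big(\bigoplus_{m\in S}U_m\Big),\qquad W^S=\bigoplus_{F\cap S\ne\emptyset}W_F .$$
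Their dimensions are
$$n_S=\sum_{m\in S}q_m,\qquad N_S=\sum_{F\cap S\neq\emptyset}q^F .$$
One further index $*$, ordered above all subsets, accounts for the weights:
$$V^*(x)=\mathbb C\nu(x)\oplus V^{[M]}(x),\quad W^*=W,\quad n_*=n_{[M]}+1,\quad N_*=N_{[M]}+1.$$
For every index $S$, the spaces $V^S(x)$ span $W^S$ as $x$ varies.

**Lemma 3.1** (cf. [2, Sections 4–5]). *The rank-$R$ model is recoverable if and only if $V^*(x^1),\dots,V^*(x^R)$ are independent at general points.*

*Proof.* For nonzero weights, independence means that the Jacobian of $\mu$ has full column rank. If this holds, general fibres of $\mu$ are finite. The exceptional parameters form a set invariant under rescaling of $\boldsymbol\lambda$, so they also have measure zero subject to $\sum\lambda_r=1$.

Otherwise, the constant rank theorem gives a curve in the fibre through almost every real interior parameter. Along this curve $\sum\lambda_r$ is constant, since it is the $W_\emptyset$-coordinate of $\mu$. ∎

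### 3.2. From recoverability to identifiability

**Theorem 3.2** (Massarenti–Mella [7, Theorem 1.5]). *Let $\mathcal X\subset\mathbb P^{N-1}$ be an irreducible nondegenerate variety of dimension $n-1$ with generically finite Gauss map. Suppose that $(R+1)n\le N$ and that its $(R+1)$-th secant variety has dimension $(R+1)n-1$. Then a general point of its $R$-th secant variety lies on a unique $(R-1)$-plane spanned by $R$ points of $\mathcal X$.*

**Lemma 3.3.** *If $R\le R_{\max}-1$, the model is identifiable.*

*Proof.* Let $\mathcal X$ be the closure of $\{[\nu(x)]\}$ in $\mathbb P(W)$. Its affine tangent spaces are the $V^*(x)$. If $V^*(x)=V^*(0)$, then $U_m\otimes x_\ell=0$ for every face $\{m,\ell\}$, so $x=0$. By translation, $x\mapsto V^*(x)$ is injective.

Lemma 3.1 supplies the other hypotheses of Theorem 3.2. By the trisecant lemma, the span of $R\le N_*-n_*$ general points of $\mathcal X$ contains no other point of $\mathcal X$ [8, Proposition 2.6]. The decomposition is thus generically unique over $\mathbb C$. It is then unique almost everywhere under the simplex constraints, as in Lemma 3.1. ∎

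## 4. Recoverability and identifiability: key results

### 4.1. One necessary condition for each set of variables

Define
$$R^\star=\min_S\left\lfloor N_S/n_S\right\rfloor,$$
where $S$ ranges over $*$ and the nonempty subsets of $[M]$.

**Proposition 4.1.** *For every coupling and all alphabet sizes, $R^\star-n_*\le R_{\max}\le R^\star$.*

The upper bound follows from Lemma 3.1 and the inclusion $V^S(x)\subseteq V^*(x)\cap W^S$. The lower bound is an adaptation of [3] and follows from Lemma 6.3 below.

### 4.2. The main result

The leading part of $N_S/n_S$ comes from the triplets. For nonempty $S\subseteq[M]$, set
$$\rho_S=\frac1{n_S}\sum_{\tau\in\mathcal T,\ \tau\cap S\ne\emptyset}q^\tau,\qquad \rho=\min_S\rho_S .$$

**Definition 4.2.** Let $0<\varepsilon\le1$. The model is *$\varepsilon$-separated* if $q_m\ge\varepsilon q$ for all $m$, and
$$\max(\rho_{S'},\rho_S)\ge\rho+\varepsilon q^2$$
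whenever $\emptyset\ne S'\subsetneq S$ and $S$ is connected.

**Theorem 4.3.** *There is an absolute constant $\kappa\ge2$ with the following property. If the model is $\varepsilon$-separated and $q\ge(M/\varepsilon)^\kappa$, then*
$$R_{\max}=R^\star .$$
*The model is identifiable for every $R\le R^\star-1$, and is not identifiable for any $R>R^\star$.*

We first describe the consequences of this theorem. Its proof is given in Section 6.

### 4.3. Arbitrary couplings

**Corollary 4.4.** *Fix any connected coupling. The proportion of $(q_1,\dots,q_M)\in[Q]^M$ for which the conclusions of Theorem 4.3 hold tends to $1$ as $Q\to\infty$.*

*Proof.* Let $\emptyset\ne S'\subsetneq S$ with $S$ connected, and regard the $q_m$ as indeterminates. The numerator of $\rho_S$ has degree at most one in each of them. If $n_S$ divided it, the quotient would involve no variable of $S$. This is impossible, because some triplet contains two elements of $S$. Since $n_S$ does not divide $n_{S'}$, the rational function $\rho_S-\rho_{S'}$ is nonzero. It is homogeneous of degree two.

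Consider the $u\in(\varepsilon,1)^M$ at which all these differences exceed $\varepsilon$ in absolute value. They form an open set whose volume tends to $1$ as $\varepsilon\to0$. If $(q_m/Q)_m$ lies in it, the model is $\varepsilon$-separated and $q>\varepsilon Q$. Let $Q\to\infty$ and then $\varepsilon\to0$. ∎

## 5. Coupling strategies and defective cases

### 5.1. Equal alphabet sizes

Let $I_m=I$ for all $m$. Write $T_S$ and $P_S$ for the numbers of triplets and two-element faces meeting $S$. Call $S$ *critical* if it minimizes $T_S/|S|$.

**Corollary 5.1.** *Suppose that no connected critical set properly contains another critical set. If $I>M^{3\kappa}$, then*
$$R_{\max}=\min\left\{\left\lfloor\frac{1+Mq+Pq^2+Tq^3}{1+Mq}\right\rfloor,\ \min_{\emptyset\ne S\subseteq[M]}\left\lfloor1+\frac{P_Sq+T_Sq^2}{|S|}\right\rfloor\right\}, \tag{3}$$
*and every smaller rank is identifiable. If $[M]$ is the only critical set, equality holds in (2).*

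*Proof.* We have $\rho_S=q^2T_S/|S|$, and distinct values of $T_S/|S|$ differ by at least $M^{-2}$. So Theorem 4.3 applies with $\varepsilon=M^{-2}$. If $[M]$ is the only critical set, every other nonempty $S$ satisfies
$$N_S/n_S\ge\rho+q^2/M^2>\rho+Mq+1\ge N_{[M]}/n_{[M]}\ge N_*/n_*.\qquad∎$$

### 5.2. Full, regular and random couplings

A coupling is *regular* if all variables occur in equally many triplets.

**Corollary 5.2.** *For $I>M^{3\kappa}$, equality holds in (2), and every smaller rank is identifiable, in the following cases:*

1. *every connected regular coupling, including the full coupling;*
2. *a uniformly random coupling with $T\ge\gamma M\log M$ triplets, with probability tending to $1$ as $M\to\infty$. Here $\gamma$ is an absolute constant.*

*Proof.* It suffices to show that $T_S>T|S|/M$ for all nonempty $S\ne[M]$. These inequalities also force connectedness.

In the regular case, counting incidences gives $3T_S\ge3T|S|/M$. The inequality is strict because some triplet meets both $S$ and its complement.

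In the random case, let $1\le u\le M/2$. If $|S|=u$, then
$$\mathbb ET_S\ge T\big(1-(1-u/M)^3\big)\ge\tfrac74\,Tu/M.$$
If $|S|=M-u$, then $\mathbb E(T-T_S)\le T(u/M)^3\le\frac14Tu/M$. In both cases the hypergeometric Chernoff bound gives failure probability at most $e^{-cTu/M}$, with $c>0$ absolute. Summing over at most $2M^u$ sets for each $u$ proves the claim. ∎

For large alphabets, this proves the conjecture of [2] on full couplings, and the conjecture on balanced couplings when the degrees are equal. For the full coupling, the identifiable rank has leading term $(M-1)(M-2)q^2/6$. For large $M$ this is about $9/2$ times the bound (1).

### 5.3. Cartesian couplings

**Corollary 5.3.** *Take the Cartesian coupling of an even partition with parts of sizes $M_1,M_2,M_3$, and put $J_i=M_i(I-1)+1$. If $M(I-1)$ exceeds an absolute constant, then*
$$R_{\max}=\left\lfloor\frac{J_1J_2J_3}{J_1+J_2+J_3-2}\right\rfloor,$$
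*and every smaller rank is identifiable.*

*Proof.* As in [2], merging the variables of each part identifies $\mu$ with the map for one triplet with alphabet sizes $J_i$. The numbers $J_i-1$ are within a factor two of each other. In the merged model, every proper nonempty set therefore has
$$\rho_S-\rho\ge\frac{q^3}{4}\cdot\frac{q/2}{2q\cdot3q}=\frac{q^2}{48}.$$
For large $q$ the minimum defining $R^\star$ is attained at $*$. Apply Theorem 4.3 to the merged model, then Lemmas 3.1 and 3.3 to the original one. ∎

When $3$ divides $M$, this special case already follows from Lickteig's theorem on cubic formats [9] together with [7].

### 5.4. Defective cases

Formula (3) contains both defects found in [2]. A variable lying in a single triplet contributes the term $I^2$. Two variables lying only in one common triplet contribute $I(I+1)/2$. Under the hypotheses of Corollary 5.1, every defect comes from such a count.

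Nearly equal degrees do not prevent a defect. The coupling $\{123,345,467,567\}$ has degrees $1$ and $2$, and its only critical set is $\{1,2\}$. For large $I$ it has $R_{\max}=I(I+1)/2$, whereas (2) is asymptotic to $4I^2/7$.

Without separation, there are defects that none of the counts detects.

**Proposition 5.4.** *Let $\mathcal T$ consist of $123$, $245$ and all triplets in $\{3,\dots,7\}$. Take*
$$(I_1,\dots,I_7)=(4z+1,\ 4z+1,\ z,\ 2z-1,\ 2z+1,\ 4z+1,\ 4z+1).$$
*For all large $z$, we have $R_{\max}<R^\star=4z^2+z-1$.*

*Proof.* Put $R=4z^2+z-1$. Then $I_2I_3=R+1$ and $I_4I_5+q_3=R-1$. Hence $N_S\ge Rn_S$ for $S\subseteq\{1,2\}$, with equality for $S=\{1,2\}$.

For $m\ge3$, the sum of $q^\tau$ over the triplets $\tau\ni m$ inside $\{3,\dots,7\}$ is at least $(28-o(1))z^2q_m$. Each triplet is counted at most three times, and $28/3>4$. So $N_S>Rn_S+R$ whenever $S$ meets $\{3,\dots,7\}$. This also covers the index $*$, and gives $R^\star=R$.

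At general points, the $R$ tensors $(1,x_2^r)\otimes(1,x_3^r)$ span a hyperplane $H$, defined by a bilinear form $\omega$. Moreover $\sum_rV^{\{1\}}(x^r)=U_1\otimes H$. Since $q_2>I_3$, some nonzero $u\in U_2$ satisfies $\omega((0,u),\cdot)=0$.

The $R$ vectors $(1,x_3^r,x_4^r,x_5^r,x_4^r\otimes x_5^r)$ lie in a space of dimension $R-1$. Let $(\alpha_r)$ be a nontrivial relation among them. Then
$$\sum_r\alpha_r\sigma_{x^r}u=\sum_r\alpha_r\,x_1^r\otimes(0,u)\otimes(1,x_3^r)\in U_1\otimes H .$$
This is a nontrivial dependence among the columns of the Jacobian. ∎

## 6. Proof of the main result

The argument first determines the rank of the Jacobian outside a window of $O(n_*^2)$ dimensions. We then degenerate a small fraction of the points so that many more than $n_*^2$ columns acquire their own free parameters. These columns close the window.

### 6.1. A stationarity lemma

Let a group $G$ act linearly on a finite-dimensional space. A *$G$-family* is an irreducible $G$-stable subvariety of a Grassmannian of that space. Parameterized families are identified with their closures. A *list* $(E_i)$ is a general point of a finite product of $G$-families, with repetitions allowed. A *fixed member* is one whose family consists of a single invariant subspace.

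Put $\Sigma=\sum E_i$. Let $E$ be an independent general member of a further $G$-family, the *test family*, and put $d=\dim(E\cap\Sigma)$. The list is *stationary* if there is a $G$-invariant subspace $L$, independent of these general choices, such that
$$L\subseteq\Sigma,\qquad E\cap\Sigma=E\cap L .$$

The next lemma is a variant of [3, Lemma 3.2], which extends arguments of Ådlandsvik and Nenashev. See [4] for mixed families.

**Lemma 6.1.** *Every list can be made stationary by appending at most $\dim E$ general members of its families. It can also be made stationary by deleting at most $\dim E$ members. Fixed members are never appended or deleted. In a stationary list, the members drawn from the test family have independent images modulo $L$.*

*Proof.* The space $D=E\cap\Sigma$ is a rational function of $E$ and the $E_i$. Suppose that it depends on $E_i$.

Deleting $E_i$ lowers $d$, since otherwise $D$ could be computed without $E_i$. Appending a new member $E_i'$ of the same family raises $d$. Otherwise $E\cap(\Sigma+E_i')$ would equal both $D$ and the space obtained by substituting $E_i'$ for $E_i$.

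Either process stops within $\dim E$ steps. At that point $D=D(E)$ depends only on $E$, and it is equivariant. Take $L$ to be the span of the spaces $D(E)$.

Finally, a general test member meets the sum of $L$ and any other members only inside $L$. Applying this successively gives the last assertion. ∎

We use the following groups. Choose nonzero subspaces $U_m^0\subseteq U_m$, called *cores*. Let $G_m\subseteq GL(U_m)$ consist of the maps that preserve $U_m^0$ and act as a scalar on $U_m/U_m^0$. These maps preserve every subspace containing the core. Let $G$ be generated by $\prod G_m$ and the translations. The spaces $V^S(x)$ form a $G$-family in $W^S$.

Write $\bar S=S$ for a subset, and $\bar S=[M]$ for $S=*$.

**Lemma 6.2.** *Let $L\subsetneq W^S$ be $G$-invariant. There are subspaces $D_m\subseteq U_m$, for $m\in\bar S$, each either zero or containing the core, such that*
$$V^S(x)\cap L=\sigma_x\Big(\bigoplus_{m\in\bar S}D_m\Big)\quad\text{for all }x.$$
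*Moreover, $L\supseteq D_m\otimes W_{F\setminus\{m\}}$ for every face $F\ni m$.*

*Proof.* By translation it suffices to take $x=0$. The scalars in the groups $G_m$ split $V^S(0)\cap L$ along the summands $U_m$ and, if $S=*$, $W_\emptyset$. The summand $W_\emptyset$ is not in $L$, because its translates span $W$.

If $0\ne v\in D_m$ and $u\in U_m^0$, choose a linear form $\phi$ with $\phi(v)\neq0$. The map $\mathrm{id}+\eta\,u\phi$ belongs to $G_m$ for small $\eta$, so $u\in D_m$. The last assertion follows by taking the span of the translates of $D_m$. ∎

### 6.2. A minimal dependent set

Suppose from now on that some $R\le R^\star$ is not recoverable. Choose a minimal index $S$ for which $R$ general spaces $V^S(x^r)$ are dependent. Abbreviate $V=V^S$, $n=n_S$ and $N=N_S$.

**Lemma 6.3.** *The set $\bar S$ is connected and has at least two elements, and*
$$Rn\le N<(R+n)n. \tag{4}$$

*Proof.* For $S=\{m\}$ we have $V(x)=U_m\otimes w(x)$, where the vectors $w(x)$ span a space of dimension $N/n\ge R$. Thus $R$ general such spaces are independent. If $S$ is disconnected, both $V(x)$ and $W^S$ split over its components, contrary to minimality.

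Take all cores equal to $U_m$. Consider the list of $R$ general spaces $V(x^r)$, with test family $V$. Their dependence gives $d>0$. Append at most $n$ members to make the list stationary.

If $L\ne W^S$, Lemma 6.2 gives $V(x)\cap L=V^{S'}(x)$ for a nonempty $S'$ strictly below $S$. The images modulo $L$ are independent, so every relation among the $V(x^r)$ is a relation among the $V^{S'}(x^r)$. This contradicts minimality.

Hence at most $R+n$ dependent spaces of dimension $n$ span $W^S$, which is the right inequality in (4). The left one follows from $R\le R^\star$. ∎

In particular $R>R^\star-n_*$, which completes the proof of Proposition 4.1.

Now assume the hypotheses of Theorem 4.3. We write $f\lesssim g$ when $f\le(M/\varepsilon)^cg$ for an absolute constant $c$. Each requirement below that $q$ be large is met by increasing $\kappa$.

For every nonempty $X\subseteq[M]$ we have $\rho_X\le N_X/n_X\le\rho_X+Mq+1$. Therefore $R\le\rho+Mq+1$, and (4) gives $R\gtrsim q^2$ and $\rho_{\bar S}-\rho\lesssim q$. Separation now implies
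$$N_X\ge\big(R+n+\tfrac12\varepsilon q^2\big)n_X\qquad(\emptyset\ne X\subsetneq\bar S). \tag{5}$$

Fix the integers
$$h=\lfloor q^{9/20}\rfloor,\qquad p=12h^2,\qquad s=h^3p/2 .$$
Then $p$ has order $q^{9/10}$ and $s$ has order $q^{9/4}$. For large $q$,
$$s>3n^2,\qquad 2p^2+n<R,\qquad 4p\le\min_m q_m. \tag{6}$$

### 6.3. Maximal rank outside a window

**Lemma 6.4.** *Suppose that all cores have dimension at least $p$. Let $\Sigma_{\rm b}$ be the sum of a list in $W^S$ whose non-fixed members have dimension at most $2n$. Let $R-2p^2\le R'\le R$. For independent general points $x^r$, put*
$$\Sigma=\Sigma_{\rm b}+\sum_{r\le R'}V(x^r),\qquad \beta=\dim\Sigma_{\rm b}+R'n .$$

1. *If $\beta<N-2n^2$, then $\dim\Sigma=\beta$.*
2. *If $\beta>N+2n^2$, then $\Sigma=W^S$.*

*Proof.* Use $V$ as the test family. We first prove the following claim.

*If a stationary list contains $R''$ general spaces $V(x)$, with $R-2p^2-n\le R''\le R+n$, then $d=0$ or $L=W^S$.*

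Suppose that $d>0$ and $L\ne W^S$, and take the $D_m$ of Lemma 6.2. Form a random set $X\subseteq\bar S$ by including each $m$ independently with probability $\dim D_m/q_m$. Put $n_\emptyset=N_\emptyset=0$, and $D_m=0$ for $m\notin\bar S$. Then $d=\mathbb E\,n_X$ and
$$\dim L\ge\sum_F\Big(q^F-\prod_{m\in F}(q_m-\dim D_m)\Big)=\mathbb E\,N_X .$$
Independence modulo $L$ gives $R''(n-d)\le N-\dim L$. Setting $\psi(X)=N_X-R''n_X$ and $\psi_0=N-R''n$, we obtain
$$\mathbb E\,\psi(X)\le\psi_0 .$$

By (4), $|\psi_0|\lesssim p^2q$. By (5), $\psi(X)-\psi_0\ge\varepsilon^2q^3/4$ when $X\neq\emptyset,\bar S$. The difference $\psi(\bar S)-\psi_0$ is zero if $S\ne*$, and equals $R''-1>0$ if $S=*$.

Let $\pi_0,\pi_1,\pi_2$ be the probabilities that $X$ is empty, proper and nonempty, or equal to $\bar S$. Some $D_m$ has dimension at least $p$, and $|\bar S|\ge2$. Hence
$$\pi_1\ge\Pr(X=\{m\})\ge(p/q)\,\pi_0 .$$
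It follows that
$$0\ge\pi_1\Big(\frac{\varepsilon^2q^3}4-\frac qp|\psi_0|\Big)+\pi_2\big(\psi(\bar S)-\psi_0\big).$$
The first bracket is positive, because $(q/p)|\psi_0|\lesssim pq^2$. So $\pi_1=\pi_0=0$, $\pi_2=1$ and $S\ne*$. Then $L$ contains every $V(x)$, a contradiction. This proves the claim.

For assertion 1, suppose that $\dim\Sigma<\beta$. Then $d>0$. After at most $n$ members are appended the list is stationary, so by the claim it spans $W^S$. This gives $N\le\beta+2n^2$.

For assertion 2, suppose that $\Sigma\ne W^S$. After at most $n$ deletions the list is stationary, so $d=0$. The remaining spaces $V(x^r)$ then each add $n$ dimensions to the sum of the other remaining members. This gives $N\ge\beta-2n^2$. ∎

### 6.4. A degenerate configuration

By Lemma 6.3, some triplet $\tau$ contains two elements of $\bar S$. Write $W_\tau=A\otimes B\otimes C$, where $A$ and $B$ correspond to these two elements. Write $(a,b,c)$ for the components of a point $x$ in $A,B,C$. Let $\mathcal V$ be the closure of $\{V(x)\}$ in the Grassmannian.

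**Lemma 6.5.** *There are a set $\mathcal F$ of faces, each of size two or three, and triplets $F_m\in\mathcal F$ containing $m$, for $m\in\bar S$, with the following properties. We have $F_m=\tau$ for $m\in\tau\cap\bar S$. Whenever all $x_m$ are nonzero, the space*
$$E(x)=\bigoplus_{F\in\mathcal F}\Big(\mathbb Cx_F+\sum_{m:\,F_m=F}U_m\otimes x_{F\setminus\{m\}}\Big) \tag{7}$$
*belongs to $\mathcal V$, and so does every translate $\sigma_yE(x)$.*

The proof is in Appendix A. Note that $\sigma_yE(x)$ contains $A\otimes b\otimes c$ and $a\otimes B\otimes c$.

Choose decompositions
$$A=A_0\oplus A_1\oplus A_2,\qquad B=B_0\oplus B_2,\qquad C=C_0\oplus C_1\oplus C_2$$
as follows:

- $A_0$, $B_0$ and $C_0$ have dimension $p$;
- $A_1$ has a basis $(e_{tj})_{t,j\in[h]}$;
- $C_1=\bigoplus_{t\in[h]}C'_t\oplus\bigoplus_{j\in[h]}C''_j$, with every summand of dimension $h$.

The cores are $A_0,B_0,C_0$, and $U_m$ for $m\notin\tau$. Put $A_+=A_0\oplus A_1$ and $C_+=C_0\oplus C_1$. Fix bases adapted to all these decompositions, and *mark* half of the basis vectors of $C_0$.

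Let $\Gamma$ be the set of pairs $(e,g)$ of basis vectors of $A_+$ and $C_+$ that satisfy at least one of the following conditions:

- $e\in A_0$;
- $g\in C_0$;
- $e=e_{tj}$ and $g\in C'_t\oplus\bigoplus_{j'\ne j}C''_{j'}$.

Define
$$Z=\bigoplus_{(e,g)\in\Gamma}e\otimes B_0\otimes g,\qquad Y=\bigoplus_{t,j}e_{tj}\otimes B_0\otimes C''_j .$$
Then $Y\cap Z=0$ and $\dim Y=2s$. The space $Z+Y$ is $G$-invariant. Indeed, it contains $A_0\otimes B_0\otimes C_++A_+\otimes B_0\otimes C_0$, and $G$ acts by scalars on $A_+/A_0$ and $C_+/C_0$.

Choose *special points* $x$, independent and general subject to the following constraints.

| Type | Number of points | $a$ lies in | $b$ lies in | $c$ lies in |
|---|---|---|---|---|
| I | $p^2/2$ | $A$ | $B_0$ | $C_0$ |
| II | one for each $(e,g)\in\Gamma$ with $g$ unmarked | $A_0+\mathbb Ce$ | $B$ | $C_0+\mathbb Cg$ |
| III | $hp/2$ for each class $t\in[h]$ | $A$ | $B_0$ | $C_0\oplus C'_t$ |

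Types I and III together have $13p^2/24$ points. Type II has at most $(p+h^2)(p/2+2h^2)=13p^2/18$ points. Both numbers are below $3p^2/4$, so the total number $k$ of special points is below $2p^2$.

Give each special point its own general translation $y$. Give each point of type III its own general vector $\zeta\in C$. Set
$$\Sigma_{\rm b}=\sum_{\rm I,\,II}\sigma_yE(x)+\sum_{\rm III}\big(\sigma_yE(x)+A_0\otimes b\otimes\zeta\big).$$
Every space in the table contains the corresponding core. The summands therefore form a list of members of $G$-families, each of dimension at most $2n$.

**Lemma 6.6.** *The sum of the spaces of types I and II contains $Z$. Moreover,*
$$\dim\Sigma_{\rm b}=kn-s,\qquad \dim(\Sigma_{\rm b}+Y)=kn+s .$$

This is also proved in Appendix A.

### 6.5. End of the proof

*Proof of Theorem 4.3.* Let $\Sigma_0$ be the sum of $\Sigma_{\rm b}$ and $R-k$ general spaces $V(x^r)$. By (4) and (6),
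$$Rn-s<N-2n^2,\qquad Rn+s>N+2n^2 .$$
Apply Lemma 6.4 first to $\Sigma_{\rm b}$, and then to $\Sigma_{\rm b}$ together with the fixed member $Z+Y$. By Lemma 6.6, this gives
$$\dim\Sigma_0=Rn-s,\qquad \Sigma_0+Y=W^S. \tag{8}$$

For each point of type III, choose further independent general vectors $\xi_j\in C''_j$, $j\in[h]$. Replace its coordinate $c$ by
$$c(\eta)=c+\eta\sum_j\xi_j+\eta^2\zeta .$$
For small $\eta\ne0$, let $\Sigma(\eta)$ be the sum of the $k$ resulting spaces $\sigma_yE(x)$ and the $R-k$ spaces $V(x^r)$. These are $R$ members of $\mathcal V$. Since $R$ general members are dependent, $\dim\Sigma(\eta)<Rn$.

The points of types I and II have not moved, so $Z\subseteq\Sigma(\eta)$. For a point of type III and class $t$, reduce $A\otimes b\otimes c(\eta)$ modulo $Z$. This shows that
$$A_0\otimes b\otimes\zeta\subseteq\Sigma(\eta),\qquad e_{tj}\otimes b\otimes(\xi_j+\eta\zeta)\in\Sigma(\eta)\quad(j\in[h]).$$

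Let $\Sigma$ be spanned by $\Sigma_0$ and the vectors
$$e_{tj}\otimes b\otimes\xi_j, \tag{9}$$
one for each point of type III and each $j$. There are $s$ such vectors. Every generator of $\Sigma$ is a limit of vectors of $\Sigma(\eta)$ as $\eta\to0$, so $\dim\Sigma<Rn$.

By (8), one of the vectors (9) lies in the span of $\Sigma_0$ and the others. The construction is invariant under permuting the indices $t$, the indices $j$, and the points within a class, together with the corresponding permutations of the bases of $A_1$ and $C_1$. These symmetries act transitively on the vectors (9). Hence, at general parameters, *each* of them lies in the span of $\Sigma_0$ and the others.

That span does not involve the parameter $\xi_j$ of the omitted vector. It therefore contains all of $e_{tj}\otimes b\otimes C''_j$. The $hp/2\ge p$ general vectors $b$ of class $t$ span $B_0$, so $Y\subseteq\Sigma$.

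By (8), $\Sigma=W^S$. Thus $\dim\Sigma=N\ge Rn$, a contradiction.

This proves $R_{\max}=R^\star$. Lemma 3.3 gives identifiability below this rank. Above it, the model is not even recoverable. ∎

## 7. Conclusion

For separated models with large alphabets, the maximal recoverable rank is the smallest of the parameter counts attached to sets of variables, and every smaller rank is identifiable. This replaces a sufficient bound for Cartesian couplings by an exact recoverability formula, valid for each connected coupling at almost all alphabet sizes.

Three questions remain open. The exponent $\kappa$ has not been optimized, and the theorem does not reach the small alphabets used in the experiments of [2]. Identifiability at the single rank $R^\star$ is not decided. Finally, Proposition 5.4 uses unequal alphabets, so (3) might hold without any condition on critical sets when the alphabets are equal and large.

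## Appendix A. Technical proofs

*Proof of Lemma 6.5.* Give the variables distinct powers of two as weights $w_m$, with the three largest on $\tau$. The weight of a face is the sum of the weights of its elements. Distinct faces have distinct weights, and $\tau$ is the heaviest. Let $F_m$ be the heaviest face containing $m$. It is a triplet.

Replacing each $x_m$ by $\theta^{w_m}x_m$ rescales the components of $V(x)$ according to their weights. The limit as $\theta\to\infty$ lies in $\mathcal V$. It contains the heaviest nonzero component of every vector of $V(x)$, and in particular contains $U_m\otimes x_{F_m\setminus\{m\}}$ for $m\in\bar S$.

Let $\Lambda$ be the space of functions on faces of the form
$$\ell(F)=\ell_0+\sum_{m\in F\cap\bar S}\ell_m,$$
where $\ell_0=0$ unless $S=*$. Each vector $\sum_F\ell(F)x_F$ lies in $V(x)$.

Let $\mathcal F$ consist of the faces that are heaviest in the support of some nonzero $\ell\in\Lambda$. Gaussian elimination gives $|\mathcal F|=\dim\Lambda$. Every $F_m$ belongs to $\mathcal F$, and the limit contains $x_F$ for all $F\in\mathcal F$. So the limit contains the space (7), whose dimension is
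$$\dim\Lambda+\sum_{m\in\bar S}(q_m-1)=n.$$
The two spaces are therefore equal.

If $|F|\le1$, choose distinct $i,j\notin F$ in a triplet containing $F$. Then
$$\ell(F)=\ell(F\cup\{i\})+\ell(F\cup\{j\})-\ell(F\cup\{i,j\}),$$
so $F\notin\mathcal F$. Finally, $\mathcal V$ is stable under translations. ∎

*Proof of Lemma 6.6.* Put $K=A_+\otimes B_0\otimes C_+$. Let $k_3=h^2p/2$ be the number of points of type III, so that $s=hk_3$. Define $K_x=A_+\otimes b\otimes c$ for types I and III, and $K_x=a\otimes B_0\otimes c$ for type II. Then $K_x\subseteq K\cap\sigma_yE(x)$. Let $\delta=\sum_x\dim K_x$.

*Step 1: inside $K$.* For types I and II we have $K_x\subseteq Z$. Specialize the pairs $(b,c)$ of type I to all pairs formed by a basis vector of $B_0$ and a marked vector. Specialize $(a,c)$ to $(e,g)$ for type II. These $K_x$ then form a direct sum decomposition of $Z$. By semicontinuity they also do so at general parameters, which proves the first assertion.

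For a point of type III and class $t$, let $\bar c$ be the $C'_t$-component of $c$. The image of $K_x$ modulo $Z$ is
$$\operatorname{span}\{e_{t'j}:t'\ne t,\ j\in[h]\}\otimes b\otimes\bar c,$$
and $\dim(K_x\cap Z)=p+h$. The $hp/2$ general matrices $b\otimes\bar c$ of class $t$ are independent in $B_0\otimes C'_t$. Hence all these images, together with the image of $Y$, are independent. We obtain
$$\dim\Big(Y+\sum_xK_x\Big)=\delta-(p+h)k_3+2s. \tag{10}$$
Since $Z$ is already spanned by types I and II, we also obtain
$$\dim\Sigma_{\rm b}\le kn-(p+h)k_3+pk_3=kn-s. \tag{11}$$

*Step 2: modulo $K$.* We show that the image of $\Sigma_{\rm b}$ in $W^S/K$ has dimension at least
$$kn-\delta+pk_3. \tag{12}$$
It suffices to check this at one specialization. Take $y=0$ for all points, and take general
$$(a,b,c)\in A_2\times B_0\times C_0\quad\text{for types I and III},$$
$$(a,b,c)\in A_0\times B_2\times C_0\quad\text{for type II},$$
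with each $\zeta$ general in $C_2$. Call the displayed summands, together with $U_m$ for $m\notin\tau$, the *home summands* of the point.

We use a splitting of the kind found in [10]. The summands $A_i,B_i,C_i$ decompose every $W_F$ into tensor products, called *boxes*. Each summand of (7) splits along these boxes:

- In the box made of home summands, its component is spanned by $x_F$ and the restrictions of the spaces $U_m\otimes x_{F\setminus\{m\}}$ with $F_m=F$.
- Every other component has the form $U'\otimes x_{F\setminus\{m\}}$, where $F_m=F$ and $U'$ is a non-home summand of $U_m$.

The components inside $K$ make up exactly $K_x$. The extra space $A_0\otimes b\otimes\zeta$ lies in $A_0\otimes B_0\otimes C_2$, where its point has no other component. So each point has at most one component in each box, and the components outside $K$ have total dimension (12). It remains to prove independence within each box outside $K$.

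A box with two factors receives only general rank-one matrices. The boxes $B_0\otimes C_0$ and $A_0\otimes C_0$ have dimension $p^2$ and receive at most $3p^2/4$ each. Any other such box that receives a matrix has dimension $\gtrsim pq$, which exceeds $k$. These matrices are therefore independent.

Now consider a box $\Omega=H_1\otimes H_2\otimes H_3$. Each component is the span of a general rank-one tensor, or a sum of at most three spaces such as $H_1\otimes v_2\otimes v_3$ through one. Such a space occupies the fraction $1/(\dim H_2\dim H_3)$ of $\dim\Omega$. This fraction is $\lesssim1/(pq)$, with two exceptions, in which it equals $1/p^2$:

- the point has type I or III, and the two fixed factors lie in $B_0$ and $C_0$;
- the point has type II, and the two fixed factors lie in $A_0$ and $C_0$.

Both exceptions occur together only in $A_0\otimes B_0\otimes C_0\subseteq K$. One-dimensional components occupy a fraction at most $h^{-6}\lesssim1/(pq)$. The exceptional spaces thus contribute at most $3/4$, and all others contribute $\lesssim p/q$. For large $q$, the dimensions of the components in $\Omega$ sum to at most $\frac45\dim\Omega$.

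These components form a list for $GL(H_1)\times GL(H_2)\times GL(H_3)$, which acts irreducibly on $\Omega$. If they were dependent, one of their families would be a test family with $d>0$. By Lemma 6.1, appending at most $n$ members, each of dimension at most $n$, would then span $\Omega$. This gives $\dim\Omega\le5n^2$, which is impossible because $\dim\Omega\ge h^6\gtrsim q^{27/10}$. This proves (12).

Adding (10) and (12) gives $\dim(\Sigma_{\rm b}+Y)\ge kn+s$. Together with (11) and $\dim Y=2s$, this yields both equalities. ∎

## References

[1] N. Kargas, N. D. Sidiropoulos, X. Fu, Tensors, learning, and "Kolmogorov extension" for finite-alphabet random vectors, *IEEE Trans. Signal Process.* 66 (2018).

[2] P. Flores, K. Usevich, D. Brie, Coupled tensor models for probability mass function estimation: Part II, Uniqueness of the model, arXiv:2509.04931 (2025).

[3] A. Taveira Blomenhofer, A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335 (2023).

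[4] A. Blomenhofer, A. Casarotti, On defectivity of joins, reducible secants and Fröberg's conjecture, arXiv:2509.10443 (2025).

[5] H. Abo, M. C. Brambilla, F. Galuppi, A. Oneto, Non-defectivity of Segre–Veronese varieties, *Proc. Amer. Math. Soc. Ser. B* 11 (2024), 589–602.

[6] J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables, *J. Algebraic Geom.* 4 (1995), 201–222.

[7] A. Massarenti, M. Mella, Bronowski's conjecture and the identifiability of projective varieties, *Duke Math. J.* 173 (2024); arXiv:2210.13524.

[8] L. Chiantini, C. Ciliberto, Weakly defective varieties, *Trans. Amer. Math. Soc.* 354 (2002), 151–178.

[9] T. Lickteig, Typical tensorial rank, *Linear Algebra Appl.* 69 (1985), 95–120.

[10] H. Abo, G. Ottaviani, C. Peterson, Induction for secant varieties of Segre varieties, *Trans. Amer. Math. Soc.* 361 (2009), 767–792.
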